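# THE MONTE CARLO COST OF ITERATING THE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

We determine how many resamples are needed to compute the ideal $k$-fold iterated bootstrap $p$-value to accuracy $\epsilon$. If the $p$-values of lower order do not cluster at the thresholds with which they are compared, then for each fixed $k$ a sequential method needs $O(\epsilon^{-2}\log^{2k-2}(1/\epsilon))$ resamples. Among methods that learn about the root only by evaluating it on random resamples, this order is optimal in the worst case, already for Efron's bootstrap. For designs fixed in advance, the optimal worst-case order is $\epsilon^{-k-1}$.

## 1. INTRODUCTION

A bootstrap procedure is usually assessed, and often improved, by placing it inside another simulation. A Monte Carlo study of a bootstrap test has two layers, as does the double bootstrap. A study of the double bootstrap has three, and the constructions of Beran (1987, 1988) and Hall and Martin (1988) continue to any depth. With $B$ resamples per layer, depth $k$ requires about $B^k$ evaluations of the statistic. For this reason even the third layer is seldom attempted.

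Giacomini, Politis, and White (2013) study a radical shortcut, the Warp-Speed method, which draws one resample per simulated sample. Davidson and MacKinnon (2007) use the same device in the fast double bootstrap, and Davidson and Trokić (2020) extend it to any depth. These shortcuts change the quantity being computed. At a fixed sample size, the Warp-Speed method recovers the expectation of the bootstrap distribution, and the coverage results for it let the sample size diverge. The difference matters: Chang and Hall (2015) show that Warp-Speed calibration loses the refinement delivered by the double bootstrap. He, Lam, and Yan (2026) obtain refinements from few inner resamples, again by changing the procedure.

The question behind this literature is how much of the multiplicative cost is unavoidable if one wants the finite-sample quantity itself. We answer it at every depth, under an anti-concentration condition on the bootstrap $p$-values. Let $L=\log_2(1/\epsilon)$.

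First, for fixed $k$, the ideal $k$-fold $p$-value can be computed to accuracy $\epsilon$ with $O(\epsilon^{-2}L^{2k-2})$ resamples. Each added layer therefore multiplies the cost by a factor of order $L^2$, where the standard design multiplies it by a power of $1/\epsilon$. The result applies to any resampling scheme satisfying the condition, and it uses no asymptotic expansion.

Second, every one of these logarithms is necessary in the worst case. This holds for Efron's bootstrap, and it persists when the bootstrap $p$-values are nearly uniform in a smooth sense. For small $\epsilon$, the upper and lower bounds also agree in their dependence on $k$, up to a constant factor per layer.

Third, sequential allocation is essential under our condition. The best design fixed in advance has worst-case cost of order $\epsilon^{-k-1}$.

The closest earlier result is that of Giles and Haji-Ali (2019). They estimate the probability that a conditional expectation exceeds a threshold at cost $O(\epsilon^{-2}L^2)$, which is essentially our upper bound for $k=2$. They combine the multilevel method of Giles (2008) with the adaptive sampling of Broadie, Du, and Moallemi (2011); see also Haji-Ali, Spence, and Teckentrup (2022) and Giles, Haji-Ali, and Spence (2023). Our algorithm puts their idea in a form that can call itself. Syed and Wang (2023) treat arbitrary nesting depth for Lipschitz or smooth functions, whereas the iterated bootstrap has a discontinuity at every layer. Within the bootstrap literature, Booth and Hall (1994) optimize fixed two-layer designs, and Lee and Young (1996) and Gandy (2009) stop inner simulations early.

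Lower bounds for adaptive two-layer problems appear in Lee and Valiant (2021) and Wang et al. (2022). The preprint *Where curvature matters in adaptive estimation of nested expectations* uses perturbations at several scales for convex penalties. Our main technical contribution is a construction in which the difficulty of successive layers multiplies. We embed in the iterated bootstrap a version of broadcasting on trees (Evans et al., 2000). We then use the fact that conditioning cannot strengthen correlations in such a tree, which goes back to Berger et al. (2005).

The results have two limitations. The constants in our algorithm are chosen for ease of proof and are too large for direct use. Also, the lower bounds are worst-case statements for a root treated as a black box. They do not cover methods that use its analytic form, or that recycle resamples across parents as in Newton and Geyer (1994).

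Section 2 explains the ideas informally. Section 3 gives the algorithm and its guarantee, and Section 4 gives the lower bounds. Section 5 applies both to Monte Carlo experiments. All proofs are in the Appendix.

## 2. HEURISTICS

Let a *state* $x$ consist of a sample and the parameter value at which the root is evaluated, and let $p_0(x)$ be the value of the root. Resampling produces a new state $X^*\sim Q(x,\cdot)$, consisting of the resample and the parameter of the distribution from which it was drawn. Define

$$H_j(x,t)\equiv Q\big(x,\{y:p_j(y)\le t\}\big),\qquad p_{j+1}(x)\equiv H_j\big(x,p_j(x)\big),\qquad j=0,1,\ldots \tag{1}$$

Then $p_1$ is the ideal bootstrap $p$-value, $p_2$ is the ideal double bootstrap $p$-value, and so on. The $k$-fold test rejects when $p_k\le\alpha$. The parameter values for which $p_k\le\alpha$ form a one-sided confidence set with nominal coverage $\alpha$.

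Consider three ways to spend a simulation budget.

- *Standard design.* Resample every state $B$ times, down to depth $k$. The first layer alone needs $B$ of order $\epsilon^{-2}$, so the total is of order $\epsilon^{-2k}$.

- *Warp-Speed design.* Draw many first-layer resamples, and resample each later state once. This is cheap, but it estimates none of the individual values $p_j(X^*)$ that enter (1).

- *Sequential design.* Resample $X^*$ only until it is clear on which side of the threshold $p_j(X^*)$ lies. Make many crude comparisons, and correct their bias with a few careful ones.

To see what the third design costs, suppose that computing $p_j$ to accuracy $2^{-l}$ takes $4^lw_j(l)^2$ resamples. A $p$-value is roughly uniform, so a fraction of about $2^{-l}$ of the resamples lies within $2^{-l}$ of the threshold. A comparison with error probability $2^{-l}$ therefore costs about $2^lw_j(l)^2$ on average. The difference between the comparisons at levels $l$ and $l-1$ has variance about $2^{-l}$, so variance times cost is about $w_j(l)^2$. Optimal allocation adds the square roots of these products:

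$$w_{j+1}(L)\approx\sum_{l\le L}w_j(l).$$

Starting from $w_1=1$, this gives $w_k(L)\approx L^{k-1}/(k-1)!$.

The lower bound reverses this calculation. We hide a sign in the $p$-value of a state by slightly biasing the hidden signs of its resamples. When the bias is shared among $m$ scales of distance from the threshold, each resample needs only $1/m$ of the bias that it would otherwise carry. Repeating the device at each layer weakens the signal at the last layer by a factor of order $m^{k-1}$.

## 3. ITERATION TO ANY DEPTH WITH GENERAL RESAMPLING SCHEMES

Throughout, $0<\epsilon\le1/2$ is the accuracy, $0<\beta\le1/4$ is the permitted probability of failure, and $L\equiv\log_2(1/\epsilon)$.

**Assumption 3.1** (Resampling). $Q$ is a Markov kernel on a measurable space of states, $p_0$ is a real measurable function on that space, and $x_0$ is the observed state.

The data may be dependent or heterogeneous. Parametric, wild, and block resampling are all allowed.

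DEFINITION 3.1 (Monte Carlo method). *A method starts with $x_0$ and $p_0(x_0)$. In one request, it selects a state $x$ that it already holds and receives a fresh draw $y\sim Q(x,\cdot)$ together with $p_0(y)$. It may randomize, know $Q$, and inspect the states, but it learns about $p_0$ only in this way. Its cost is the maximum number of requests. It is a fixed design if its requests do not depend on the values of the root.*

The standard, Warp-Speed, and fast iterated designs are all fixed. Because the comparisons in (1) are discontinuous, we need to limit the frequency of near ties.

DEFINITION 3.2 (Regularity). *Fix $A\ge1$ and $h_0\ge0$. Every state is regular of order 1. A state $x$ is regular of order $j+1$ if it is regular of order $j$ and, for all $h\ge h_0$,*

$$Q\big(x,\{y:\ y\text{ is not regular of order }j,\ \text{ or }\ |p_j(y)-p_j(x)|\le h\}\big)\le Ah. \tag{2}$$

**Assumption 3.2** (Anti-concentration). The state $x_0$ is regular of order $k$, where $A$ is known and $h_0\le\epsilon(32A)^{-k}$.

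Exactly uniform $p$-values satisfy (2) with $A=2$. A positive $h_0$ allows for discreteness and for rare degenerate resamples. The bootstrap need not be consistent. The next result gives a sufficient condition that involves only one layer of resampling.

PROPOSITION 1. *Suppose a state is a pair $(u,\vartheta)$, where $u=p_0\in[0,1]$ and $Q$ depends only on $\vartheta$. Suppose that, under every $Q(x,\cdot)$, the conditional density of $u^*$ given $\vartheta^*$ lies between $1/\Gamma$ and $\Gamma$ on $[0,1]$. Then every state is regular of order $k$, with $h_0=0$ and $A=2\Gamma^{2^{k-1}}$.*

**Remark 1.** Consider the parametric bootstrap of Welch's statistic for two normal samples with equal means. Let $\nu_1,\nu_2\ge1$ be the degrees of freedom and $\nu=\nu_1+\nu_2$. Let $\vartheta$ be the first sample's share of the variance of the difference in means, and let $\hat\vartheta$ be its usual estimator. Given $\hat\vartheta$, the statistic is a Student $t_\nu$ variable multiplied by

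$$\big[\nu_1\hat\vartheta/(\nu\vartheta)+\nu_2(1-\hat\vartheta)/(\nu(1-\vartheta))\big]^{1/2}.$$

Suppose the share used for resampling is truncated to a compact subinterval of $(0,1)$. This factor is then bounded away from zero and infinity, so the resulting Student densities have bounded ratios. Proposition 1 applies at every sample size, with $u$ equal to the $t_\nu$ distribution function evaluated at the statistic.

To describe the method, put $a\equiv\lceil\log_2(16A)\rceil$ and, for integers $l\ge0$,

$$w_1(l)\equiv1,\qquad w_{j+1}(l)\equiv5000A\sum_{d=0}^{l+a}w_j(d). \tag{3}$$

The procedure $\mathrm{Solve}_j(x,l)$ estimates $p_j(x)$ to accuracy $2^{-l}$. For $j=1$ it is the ordinary bootstrap with $4^l$ resamples. Higher orders are defined by the next two algorithms. Every call uses fresh resamples.

**Algorithm 1** ($\mathrm{Compare}_j(y,t,l)$). For $i=0,\ldots,l$:

1. Let $\hat p$ be a median of $15(l-i+1)$ runs of $\mathrm{Solve}_j(y,i)$.
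2. If $|\hat p-t|>2^{-i}$ or $i=l$, stop and return $\mathbf 1\{\hat p\le t\}$.

**Algorithm 2** ($\mathrm{Solve}_{j+1}(x,l)$). Let $W=\sum_{d=0}^{l+a}w_j(d)$.

1. Let $t$ be a median of 15 runs of $\mathrm{Solve}_j(x,l+a)$.
2. For $d=0,\ldots,l+a$, average $N_d=\lceil960A\,4^l2^{-d}W/w_j(d)\rceil$ independent copies of
$$D_d=\mathrm{Compare}_j(Y,t,d)-\mathrm{Compare}_j(Y,t,d-1),\qquad Y\sim Q(x,\cdot).$$
Both terms use the same $Y$, and the second is omitted when $d=0$.
3. Return the sum of these averages.

If at any point the number of requests is about to exceed $4^lw_{j+1}(l)^2$, stop and return 0.

THEOREM 1. *Suppose Assumptions 3.1 and 3.2 hold. A median of $15\lceil\log_8(1/\beta)\rceil$ runs of $\mathrm{Solve}_k(x_0,\lceil L\rceil)$ is within $\epsilon$ of $p_k(x_0)$ with probability at least $1-\beta$. Its cost is at most*

$$C\,\frac{\log(1/\beta)}{\epsilon^2}\left[C_A\Big(1+\frac Lk\Big)\right]^{2k-2}, \tag{4}$$

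*where $C$ is an absolute constant and $C_A$ depends only on $A$.*

The bound allows the depth to grow. For fixed $A$ and $\beta$, it is $\epsilon^{-2-o(1)}$ when $k=o(L)$, and it is polynomial in $1/\epsilon$ when $k=O(L)$.

## 4. LOWER BOUNDS FOR EFRON'S BOOTSTRAP

By an *Efron problem* we mean one in which the sample consists of $n$ real numbers, resampling is with replacement, and the parameter is the mean. The root is an arbitrary function of the sample mean and the parameter. We prove the lower bounds for Efron problems in which the bootstrap is already close to exact.

DEFINITION 4.1 (Smoothness). *Fix an integer $r\ge0$, $0<\eta\le1/10$, and $h_0>0$. Every state is smooth of order 0. A state $x$ is smooth of order $j+1$ if:*

*(a) it is smooth of order $j$;*

*(b) a draw from $Q(x,\cdot)$ is smooth of order $j$ with probability at least $1-h_0/4$;*

*(c) $H_j(x,\cdot)$ is uniformly within $h_0/4$ of a distribution function on $[0,1]$ whose density $f$ satisfies $\max_{0\le i\le r}\|(f-1)^{(i)}\|_\infty\le\eta$.*

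Smoothness implies regularity of the same order with $A=3$. Indeed, by induction, the left side of (2) is at most $h_0/4+2.2h+h_0/2$.

Let $\mathcal E_k(r,\eta,h_0)$ be the class of Efron problems, of all sample sizes, in which $x_0$ is smooth of order $k$. A method *solves* a class if, on every member, its output is within $\epsilon$ of $p_k(x_0)$ with probability at least $1-\beta$. The method may depend on $n$, and its cost is the worst case over the class.

THEOREM 2. *Let $h_0>0$ be arbitrary.*

*(i) There is an absolute constant $c>0$ such that, for all $k\ge1$ and $\epsilon\le480^{-2k}$, every method that solves $\mathcal E_k(0,1/10,h_0)$ has cost at least*

$$c\,\frac{\log(1/\beta)}{\epsilon^2}\left[\frac{L}{40k}\right]^{2k-2}. \tag{5}$$

*(ii) For every $k$, $r$, and $\eta$, there is $c'>0$ such that, for $\epsilon\le c'$, every method that solves $\mathcal E_k(r,\eta,h_0)$ has cost at least $c'\epsilon^{-2}L^{2k-2}\log(1/\beta)$.*

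Thus, for fixed $k$ and $A\ge3$, and for $0<h_0\le\epsilon(32A)^{-k}$, the optimal cost under Assumption 3.2 has exact order $\epsilon^{-2}L^{2k-2}\log(1/\beta)$ as $\epsilon\to0$. By part (ii), no finite degree of smoothness improves this order.

THEOREM 3. *Fix $k\ge1$ and $A\ge1$.*

*(i) Under Assumptions 3.1 and 3.2, some fixed design attains accuracy $\epsilon$ with probability at least $1-\beta$ at cost $O(\epsilon^{-k-1}\log(1/\beta))$.*

*(ii) There is $c_k>0$ such that, for $\epsilon\le c_k$ and any $h_0>0$, every fixed design that solves $\mathcal E_k(0,1/10,h_0)$ has cost at least $c_k\epsilon^{-k-1}\log(1/\beta)$.*

**Remark 2.** Theorem 3(ii) covers every way of processing the output of a Warp-Speed or fast iterated design. It does not conflict with the large-sample justifications of those methods, since it concerns the ideal value for the sample at hand. Unlike Theorem 2(ii), it places no bound on the derivatives of the densities. Fixed designs can exploit such bounds; see Giles and Haji-Ali (2019, Sec. 2.2).

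## 5. APPLICATION: MONTE CARLO EXPERIMENTS ON ITERATED BOOTSTRAP PROCEDURES

We now return to the task of Giacomini et al. (2013). Let $X$ be a state drawn from a chosen data-generating process $P$, and count each such draw as one request. The finite-sample rejection rate, or coverage, of the ideal $k$-fold procedure is

$$\rho_k(\alpha)\equiv P\{p_k(X)\le\alpha\}.$$

**Assumption 5.1** (Experiment). For a known $A$, some $h_0\le\epsilon(32A)^{-k-1}$, and all $h\ge h_0$,

$$P\{X\text{ is not regular of order }k,\ \text{ or }\ |p_k(X)-\alpha|\le h\}\le Ah.$$

COROLLARY 1. *Fix $k\ge1$, $A\ge3$, $\alpha\in(0,1)$, and $\beta$, and let $\epsilon\to0$. Consider the problems that satisfy Assumptions 3.1 and 5.1.*

*(i) The optimal worst-case cost of estimating $\rho_k(\alpha)$ within $\epsilon$, with probability at least $1-\beta$, has exact order $\epsilon^{-2}L^{2k}$. For fixed designs it has exact order $\epsilon^{-k-2}$.*

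*(ii) There is a sequential test that disagrees with the ideal decision $\mathbf 1\{p_k(X)\le\alpha\}$ with probability at most $\epsilon$ and uses $O(\epsilon^{-1}L^{2k-2})$ resamples on average. The probability and the average are taken over both $X$ and the resamples.*

An experiment on a test that involves no resampling already needs of order $\epsilon^{-2}$ replications. Under Assumption 5.1, an experiment on a bootstrap procedure of any fixed depth needs the same power of $\epsilon$.

## REFERENCES

Beran, R. (1987) Prepivoting to reduce level error of confidence sets. *Biometrika* 74, 457–468.

Beran, R. (1988) Prepivoting test statistics: A bootstrap view of asymptotic refinements. *Journal of the American Statistical Association* 83, 687–697.

Berger, N., C. Kenyon, E. Mossel, & Y. Peres (2005) Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields* 131, 311–340.

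Booth, J.G. & P. Hall (1994) Monte Carlo approximation and the iterated bootstrap. *Biometrika* 81, 331–340.

Broadie, M., Y. Du, & C.C. Moallemi (2011) Efficient risk estimation via nested sequential simulation. *Management Science* 57, 1172–1194.

Chang, J. & P. Hall (2015) Double-bootstrap methods that use a single double-bootstrap simulation. *Biometrika* 102, 203–214.

Davidson, R. & J.G. MacKinnon (2007) Improving the reliability of bootstrap tests with the fast double bootstrap. *Computational Statistics and Data Analysis* 51, 3259–3281.

Davidson, R. & M. Trokić (2020) The fast iterated bootstrap. *Journal of Econometrics* 218, 451–475.

Evans, W., C. Kenyon, Y. Peres, & L.J. Schulman (2000) Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10, 410–433.

Gandy, A. (2009) Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *Journal of the American Statistical Association* 104, 1504–1511.

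Giacomini, R., D.N. Politis, & H. White (2013) A warp-speed method for conducting Monte Carlo experiments involving bootstrap estimators. *Econometric Theory* 29, 567–589.

Giles, M.B. (2008) Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

Giles, M.B. & A.-L. Haji-Ali (2019) Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification* 7, 497–525.

Giles, M.B., A.-L. Haji-Ali, & J. Spence (2023) Efficient risk estimation for the credit valuation adjustment. Preprint.

Haji-Ali, A.-L., J. Spence, & A. Teckentrup (2022) Adaptive multilevel Monte Carlo for probabilities. *SIAM Journal on Numerical Analysis* 60, 2125–2149.

Hall, P. & M.A. Martin (1988) On bootstrap resampling and iteration. *Biometrika* 75, 661–671.

He, S., H. Lam, & Y. Yan (2026) Studentized cheap bootstrap: Achieving higher-order coverage accuracy with low computation. arXiv:2606.25968.

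Lee, J.C.H. & P. Valiant (2021) Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *ACM-SIAM Symposium on Discrete Algorithms*.

Lee, S.M.S. & G.A. Young (1996) Sequential iterated bootstrap confidence intervals. *Journal of the Royal Statistical Society, Series B* 58, 235–251.

Newton, M.A. & C.J. Geyer (1994) Bootstrap recycling: A Monte Carlo alternative to the nested bootstrap. *Journal of the American Statistical Association* 89, 905–912.

Syed, Y. & G. Wang (2023) Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *International Conference on Machine Learning*.

Wang, Y., T.Z. Baharav, Y. Han, J. Jiao, & D. Tse (2022) Beyond the best: Estimating distribution functionals in infinite-armed bandits. arXiv:2211.01743.

*Where curvature matters in adaptive estimation of nested expectations.* Preprint, arXiv:2612.50848.

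## APPENDIX: Mathematical Proofs

**Proof of Proposition 1.** We claim that $u\mapsto p_j(u,\vartheta)$ is an increasing bijection of $[0,1]$, and that both it and its inverse have Lipschitz constant at most $\Gamma^{2^j-1}$. This is clear for $j=0$. If it holds for $j$, conditioning on $\vartheta^*$ shows that $p_j(X^*)$ has a density between $\Gamma^{-2^j}$ and $\Gamma^{2^j}$. Since $H_j(x,\cdot)$ depends only on $\vartheta$, (1) gives the claim for $j+1$. The density bounds for $j\le k-1$ imply (2). ■

### A.1. Upper bounds

If independent runs each fail with probability at most $1/4$, then at least half of $15i$ runs fail with probability at most $(3/4)^{15i/2}\le8^{-i}$. This bounds the failure probability of a median.

Call $\mathrm{Solve}_j(\cdot,l)$ *valid* if, on every state regular of order $j$, it is within $2^{-l}$ of $p_j$ with probability at least $3/4$. By construction its cost is at most $4^lw_j(l)^2$ on every state, regular or not. Each $w_j$ is nondecreasing and at least 1.

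LEMMA A.1. *Suppose $\mathrm{Solve}_j(\cdot,i)$ is valid for $i\le l$. Let $t$ be a number and $Y$ a random state such that, for $0\le i\le l$,*

$$\Pr\{Y\text{ is not regular of order }j,\ \text{ or }\ |p_j(Y)-t|\le2^{1-i}\}\le3A2^{-i}. \tag{A.1}$$

*Then $\mathrm{Compare}_j(Y,t,l)$ differs from $\mathbf 1\{p_j(Y)\le t\}$ with probability at most $5A2^{-l}$. Its expected number of requests is at most $480A2^lw_j(l)^2$.*

**Proof.** Let $E_i$ be the event in (A.1), and let $q_i$ be the probability of reaching stage $i$. Say that stage $i$ *errs* if it is reached, $Y$ is regular, and $|\hat p-p_j(Y)|>2^{-i}$. This has probability at most $q_i8^{-(l-i+1)}$.

Outside $E_i$, a stage that does not err stops. Hence $q_{i+1}\le3A2^{-i}+q_i/8$, and induction from $q_0=1$ gives $q_i\le8A2^{-i}$.

Outside $E_l$, the answer is correct unless some stage errs. The probability of a wrong answer is therefore at most

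$$3A2^{-l}+\sum_{i=0}^l8A2^{-i}8^{-(l-i+1)}\le\Big(3+\frac43\Big)A2^{-l}.$$

The expected number of requests is at most

$$\sum_{i=0}^l8A2^{-i}\cdot15(l-i+1)\,4^iw_j(i)^2\le120A2^lw_j(l)^2\sum_{d\ge0}(d+1)2^{-d}=480A2^lw_j(l)^2.\qquad■$$

**Proof of Theorem 1.** We show by induction on $j$ that $\mathrm{Solve}_j(\cdot,l)$ is valid whenever $2^{-l-(j-1)a}\ge h_0$. For $j=1$ this is Chebyshev's inequality.

Let $x$ be regular of order $j+1$, and let $2^{-l-ja}\ge h_0$. All the calls to $\mathrm{Solve}_j$ made by Algorithm 2 are then valid. With probability at least $7/8$, step 1 gives $|t-p_j(x)|\le2^{-l-a}$. Condition on such a $t$, and ignore the cap on requests for the moment. By (2), condition (A.1) holds for $Y\sim Q(x,\cdot)$ and all $i\le l+a$.

*Bias.* The expectations of the $D_d$ telescope to that of $\mathrm{Compare}_j(Y,t,l+a)$. By Lemma A.1, this is within $5A2^{-l-a}$ of $H_j(x,t)$. By (2), $H_j(x,t)$ is within $A2^{-l-a}$ of $p_{j+1}(x)$. The bias is thus at most $6A2^{-l-a}\le2^{-l-1}$.

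*Variance.* Lemma A.1 gives $\mathbb ED_d^2\le15A2^{-d}$. The variance of the output is at most

$$\sum_d\frac{15A2^{-d}}{N_d}\le\frac{4^{-l}}{64}\sum_d\frac{w_j(d)}W=\frac{4^{-l}}{64}.$$

The output therefore deviates from its mean by more than $2^{-l-1}$ with probability at most $1/16$.

*Cost.* Since $2^a<32A$, step 1 uses at most $15360A^24^lW^2$ requests. For the same reason, the number rounded up in $N_d$ exceeds 1, so rounding at most doubles it. One copy of $D_d$, including the draw of $Y$, uses at most $721A2^dw_j(d)^2$ requests on average. Step 2 therefore uses on average at most

$$1920\cdot721\,A^24^lW^2<1.4\times10^6A^24^lW^2.$$

The cap is $2.5\times10^7A^24^lW^2$. By Markov's inequality it binds with probability at most $1/16$.

The three failure probabilities sum to $1/4$, which completes the induction. For $j=k$ and $l=\lceil L\rceil$, the required inequality $2^{-l-(k-1)a}\ge h_0$ follows from Assumption 3.2.

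Finally, (3) and the identity $\sum_{i\le M}\binom i{j-1}=\binom{M+1}j$ give, by induction on $j\ge1$,

$$w_{j+1}(l)\le(5000A)^j\binom{l+j(a+1)}j\le\big[5000eA(a+1+l/j)\big]^j.$$

Take $j=k-1$ when $k\ge2$, and use $4^{\lceil L\rceil}\le4\epsilon^{-2}$. The final median reduces the failure probability to $\beta$, and (4) follows. ■

**Proof of Theorem 3(i).** We construct valid fixed designs of cost $O(2^{(j+1)l})$ at order $j$, with constants depending on $j$ and $A$. The case $j=1$ is unchanged.

Given such designs at order $j$, simulate all stages of Algorithm 1 in advance. A comparison at level $d$ then costs $O(2^{(j+1)d})$, and its error probability is unchanged. In Algorithm 2, remove the cap and take

$$N_d=\lceil1920A\,4^l2^{-d}(l+a-d+1)^2\rceil.$$

The requests no longer depend on the root. The bias is as before, and the variance is again at most $4^{-l}/64$. Step 1 costs $O(2^{(j+1)l})$, and step 2 costs

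$$O\Big(4^l\sum_{d\le l+a}2^{jd}(l+a-d+1)^2\Big)=O(2^{(j+2)l}).$$

A final median gives the stated confidence. ■

### A.2. An auxiliary resampling model

We first construct a model in which (1) can be evaluated exactly. Fix $\alpha\in(0,1)$ and put $\omega=\min(\alpha,1-\alpha)/3$. Let $B_0=\{\omega\}$ and $B_k=\{2\epsilon\}$. For $1\le j<k$, let $B_j$ consist of $m$ positive numbers, each half the previous one. We require

$$\max B_j\le\tfrac1{40}\min B_{j-1},\qquad j=1,\ldots,k. \tag{A.2}$$

Let $\varphi$ be an even, infinitely differentiable probability density supported in $(-1/4,1/4)$, with $\varphi\le4$. Define weights $\pi_z$ and $e_z$ as follows.

| $z$ | $-5/2$ | $-3/2$ | $-1/2$ | $1/2$ | $3/2$ | $5/2$ |
|---|---|---|---|---|---|---|
| $10\pi_z$ | 1 | 2 | 2 | 2 | 2 | 1 |
| $e_z$ | $-1$ | 1 | 2 | $-2$ | $-1$ | 1 |

Put $\psi(t)=\frac12\sum_ze_z\varphi(t-z)$. Then $\psi$ is odd, $|\psi|\le4$, and $\psi$ vanishes unless $1/4<|t|<11/4$. Also,

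$$\int_{-\infty}^t\psi=1\qquad\text{for }|t|\le1/4. \tag{A.3}$$

States are nodes of a tree. Each node has a *height* in $\{0,\ldots,k\}$ and a *label* $\alpha+v\in[0,1]$, which is its value of $p_0$. Resampling lowers the height by one. A node of height $j\ge1$ also has a *mark*. It is either *active*, with mark $(h,s)\in B_j\times\{-1,1\}$, or *inactive*, with mark $(h,s)=(0,0)$. The initial node has height $k$, label $\alpha$, and mark $(2\epsilon,s_0)$.

A child of a node of height 1 with mark $(h,s)$ is a *leaf*. Its offset $v'$ has density

$$1+sh\,\omega^{-1}\psi(v'/\omega)\qquad\text{on }[-\alpha,1-\alpha]. \tag{A.4}$$

A child of a node of height $j\ge2$ with mark $(h,s)$ is generated as follows.

1. For each $h'\in B_{j-1}$, the child is active with scale $h'$ with probability $h'/4$. In that case, draw $z\sim\pi$ and $\xi\sim\varphi$ independently and set $v'=h'(z+\xi)$.

2. The sign of an active child is $s'=-\operatorname{sign}z$ if $|z|=5/2$. Otherwise it is drawn with conditional mean $-s\delta$ if $|z|=1/2$ and $s\delta$ if $|z|=3/2$, where
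$$\delta=\frac{20h}{mh'}\le\frac12. \tag{A.5}$$

3. With the remaining probability the child is inactive. Its label is then drawn so that the overall law of the child's label is uniform on $[0,1]$.

Step 3 is possible. At any point, at most four scales contribute to the density of the active labels, and each contributes at most $\frac14\cdot\frac15\cdot4=\frac15$.

In step 2, the biases at $|z|=1/2$ and $|z|=3/2$ cancel, so $s'$ is a fair sign given $h'$. Consequently, **the law of a child's mark does not depend on the parent's mark.** This property will allow us to realize the model with Efron's bootstrap.

Write $\bar p_i$ and $\bar H_i$ for the quantities (1) in this model.

LEMMA A.2. *Consider a node of height $j\ge1$ with label $\alpha+v$ and mark $(h,s)$. For $i<j-1$, $\bar H_i$ is uniform on $[0,1]$. The density of $\bar H_{j-1}$ at $\alpha+t\in[0,1]$ is*

$$1+\frac{sh}{|B_{j-1}|}\sum_{b\in B_{j-1}}b^{-1}\psi(t/b). \tag{A.6}$$

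*Moreover, $\bar p_i=\alpha+v$ for $i<j$, and $\bar p_j=\alpha+v+sh$.*

**Proof.** The last sentence follows from the preceding ones. Uniform $\bar H_i$ leave the $p$-value unchanged. An active node has $|v|\le11h/4\le\min B_{j-1}/4$, so (A.3) and (A.6) give $\bar H_{j-1}(\alpha+v)=\alpha+v+sh$. For an inactive node, (A.6) is uniform.

For $j=1$, (A.6) is (A.4). Let $j\ge2$, and assume the lemma at height $j-1$. For $i<j-1$, the child's $\bar p_i$ equals its label, which is uniform. Its $\bar p_{j-1}$ equals its label if it is inactive, and equals $\alpha+h'(z+s'+\xi)$ if it is active.

When $\delta=0$, the move from $z$ to $z+s'$ is one step of a reflecting random walk with stationary law $\pi$. Including the biases of step 2 gives

$$\Pr\{z+s'=y\mid h'\}=\pi_y+s\delta e_y/10.$$

Thus scale $h'$ changes the uniform density by

$$\frac{h'}4\cdot\frac{s\delta}{10}\cdot\frac2{h'}\,\psi(t/h')=\frac{sh}{mh'}\,\psi(t/h').$$

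Summing over $h'$ gives (A.6). ■

In particular, the initial node has $\bar p_k=\alpha+2\epsilon s_0$. By (A.2), all the densities (A.6) are within $1/10$ of 1.

We next bound what the labels reveal about $s_0$. Call the initial node *linked*. A child of a linked node is linked if it is active with $|z|\le3/2$, or if it is a leaf with $|v'|<3\omega$. The sign of a linked leaf is defined to be $\operatorname{sign}v'$.

LEMMA A.3. *Suppose a procedure makes a bounded number of adaptive requests in the auxiliary model and sees only the labels. Let $P_\pm$ be the law of its observations when $s_0=\pm1$, and let $N'$ be the number of linked leaves that it draws. Then the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(P_+\|P_-)\le\frac{16}3\gamma^2\,\mathbb E_+N',\qquad\gamma\equiv\frac{8\epsilon}\omega\Big(\frac{20}m\Big)^{k-1}.$$

**Proof.** Generate in advance a finite tree large enough to answer all requests. Reveal the following at no charge: the scales and labels of all nodes of positive height, the labels of all unlinked leaves, and $|v'|$ for all linked leaves. This can only increase the divergence.

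The law of this information does not depend on $s_0$, for three reasons. The scale and label of a child of positive height have a law free of the parent's sign. The perturbation in (A.4) is odd and vanishes for $|v'|\ge3\omega$. Finally, the first unlinked node of positive height on a path is either inactive or has its sign determined by $z$.

Given the revealed information, the signs of the linked nodes form a Markov process on a tree. Along an edge $e$, the transition probability is $(1+\delta_ess')/2$ with a known $\delta_e$. On internal edges $|\delta_e|$ is given by (A.5). On an edge to a leaf, $|\delta_e|\le4h/\omega\le1/2$. Along a path with scales $h_k,\ldots,h_1$, the product telescopes:

$$\prod_e|\delta_e|\le\frac{4h_1}\omega\prod_{j=2}^k\frac{20h_j}{mh_{j-1}}=\gamma. \tag{A.7}$$

The only observations still to be made are the signs of linked leaves. Fix a history $\mathcal F$, and let $S$ be the next such sign. Given $\mathcal F$ and $s_0$, the signs on the path to that leaf still form a Markov chain. Adaptivity does not affect this, because earlier choices are functions of earlier observations.

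Consider an edge of the path, with signs $s$ above and $s'$ below. The likelihood of the signs already observed beneath its lower end is proportional to $1+\lambda s'$ for some $|\lambda|<1$. Hence

$$\mathbb E[s'\mid s,\mathcal F]=\frac{\lambda+\delta_es}{1+\lambda\delta_es}.$$

As a function of $s\in\{-1,1\}$, this is affine with slope $\delta_e(1-\lambda^2)/(1-\lambda^2\delta_e^2)$, which is at most $|\delta_e|$ in absolute value. Slopes multiply along the path. By (A.7), the means $\mu_\pm=\mathbb E[S\mid s_0=\pm1,\mathcal F]$ satisfy $|\mu_+-\mu_-|\le2\gamma$. On the last edge $\lambda=0$, so $|\mu_\pm|\le1/2$.

The divergence between the two conditional laws of $S$ is at most their chi-squared divergence, which is

$$\frac{(\mu_+-\mu_-)^2}{1-\mu_-^2}\le\frac{16}3\gamma^2.$$

The chain rule for divergence completes the proof. ■

### A.3. Realization by Efron's bootstrap

Let the observed sample consist of $n$ real numbers that are linearly independent over the rationals. A resample of any generation has a count vector $\mathbf c=(c_1,\ldots,c_n)$, and its mean determines $\mathbf c$. A function of the resample mean and the parent mean is therefore an arbitrary function $R(\mathbf c',\mathbf c)$ of two count vectors. Put $V(\mathbf c)=\sum_ic_i^2$, and let $g(\mathbf c)$ be a nearest integer to $V(\mathbf c)/n-1$.

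For a given $s_0$, choose the root $R$ at random as follows.

- Give the observed sample the mark $(2\epsilon,s_0)$. Give each $\mathbf c$ with $1\le g(\mathbf c)<k$ an independent mark, with the law of marks at height $k-g(\mathbf c)$.

- Whenever $\mathbf c$ is marked and $g(\mathbf c')=g(\mathbf c)+1$, draw $R(\mathbf c',\mathbf c)$ independently. Use the auxiliary model's conditional law of the child's label, given the parent's mark and the child's mark, if it has one.

- Let the parameter value in $x_0$ differ from all resample means, and set the root at $x_0$ equal to $\alpha$. Set all other values of the root to 0.

Each realization of $R$ is an Efron problem with a nonrandom root.

LEMMA A.4. *Hold all parameters fixed and let $n\to\infty$.*

*(i) In any fixed finite tree of resamples, with probability tending to one, the count vectors are distinct and $g$ equals the generation at each node. Conditionally on any such resamples, the marks and root values down to generation $k$ have exactly the law of the auxiliary model. Deeper root values are 0.*

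*(ii) Suppose every density $f$ in (A.6) satisfies $\max_{0\le i\le r}\|(f-1)^{(i)}\|_\infty\le\eta$. Then, for every $h_0>0$, the problem belongs to $\mathcal E_k(r,\eta,h_0)$ with probability tending to one. Both $p_k(x_0)$ and $H_{k-1}(x_0,\alpha)$ converge in probability to $\alpha+2\epsilon s_0$.*

**Proof.** (i) If $\mathbf c'$ is a resample of $\mathbf c$, then $V(\mathbf c')-n$ counts the ordered pairs of distinct draws that select the same value. Hence

$$\mathbb E[V(\mathbf c')\mid\mathbf c]=n+(1-1/n)V(\mathbf c),$$

$$\operatorname{Var}[V(\mathbf c')\mid\mathbf c]\le2\sum_ic_i^2+4\sum_ic_i^3\le6V(\mathbf c)^{3/2}.$$

By induction, $V/n$ at generation $d$ converges in probability to $d+1$. Thus $g$ identifies the generation with probability tending to one.

It also follows that $\max_ic_i=o_P(n)$. With probability tending to one, some set of indices therefore carries between one third and two thirds of a parent's mass. The child's total count on that set is binomial, so each possible count vector has conditional probability $O(n^{-1/2})$. This gives distinctness.

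The resamples are independent of $R$. Distinct count vectors receive independent marks, just as the nodes of the auxiliary model do. Given the marks, the labels are drawn independently from the correct conditional laws.

(ii) Let $x_0=X_0,X_1,\ldots,X_k$ be successive resamples. Let $Z_d$ be the auxiliary node with the height, mark, and label assigned to $X_d$, defined arbitrarily outside the event in (i). Probabilities are now over both $R$ and the resamples. We prove by induction on $j$ that, whenever $d+j\le k$,

$$p_j(X_d)-\bar p_j(Z_d)\xrightarrow{P}0,\qquad\Pr\{X_d\text{ is smooth of order }j\}\to1. \tag{A.8}$$

The case $j=0$ follows from (i). Assume (A.8) for $j$, and let $d+j<k$. Put

$$\tilde H(t)=\Pr\{\bar p_j(Z_{d+1})\le t\mid R,X_0,\ldots,X_d\}.$$

Take two conditionally independent resamples of $X_d$, with nodes $Z'$ and $Z''$. Then

$$\mathbb E\big[\tilde H(t)-\bar H_j(Z_d,t)\big]^2=\mathbb E\prod_{Z\in\{Z',Z''\}}\big[\mathbf 1\{\bar p_j(Z)\le t\}-\bar H_j(Z_d,t)\big].$$

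The right side is zero in the auxiliary model, so it tends to zero by (i).

Next apply (A.8) at generation $d+1$ and Markov's inequality. For each $\tau>0$, the conditional probability that $|p_j(X_{d+1})-\bar p_j(Z_{d+1})|>\tau$ tends to zero in probability. The functions $\bar H_j$ have Lipschitz constant at most $1.1$. Monotonicity and a finite grid of values of $t$ now give

$$\sup_t|H_j(X_d,t)-\bar H_j(Z_d,t)|\xrightarrow{P}0. \tag{A.9}$$

Together with (1), this proves the first assertion of (A.8) for $j+1$. For the second, check Definition 4.1. Part (a) is the induction hypothesis at generation $d$. Part (b) follows from the hypothesis at generation $d+1$ and Markov's inequality. Part (c) follows from (A.9) and Lemma A.2.

Taking $d=0$ in (A.8) and (A.9), and using Lemma A.2, proves (ii). ■

### A.4. Lower bounds and the corollary

**Proof of Theorem 2.** Suppose a method of cost $N$ solves the class. Choose sets $B_j$ that satisfy (A.2) and the hypothesis of Lemma A.4(ii). Run the method on the random Efron problem, and guess $s_0$ by the sign of its output minus $\alpha$. By Lemma A.4(ii), the guess is wrong with probability at most $\beta+o(1)$ under either value of $s_0$.

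Generate in advance a tree of resamples with branching number $N$ and depth $N$. Condition on the event in Lemma A.4(i), which does not depend on $s_0$ and has probability tending to one. Given the resamples and its own randomization, the method is a procedure of the kind covered by Lemma A.3.

Data processing shows that the divergence is at least

$$(1-2\beta)\log\frac{1-\beta}\beta-o(1).$$

Since $\beta\le1/4$, this exceeds $\frac13\log(1/\beta)$ for large $n$. Lemma A.3 then gives

$$N\ge\mathbb E_+N'\ge\frac{\log(1/\beta)}{16\gamma^2}=\frac{\omega^2}{1024}\,\frac{\log(1/\beta)}{\epsilon^2}\Big(\frac m{20}\Big)^{2k-2}. \tag{A.10}$$

It remains to choose the scales. Take $\alpha=1/2$, so that $\omega=1/6$.

(i) Sets satisfying (A.2) exist if $2\epsilon\le\omega40^{-k}2^{-(m-1)(k-1)}$. When $\epsilon\le(\omega/80)^{2k}=480^{-2k}$, we have $2\sqrt\epsilon\le\omega40^{-k}$. The choice $m=\lceil L/(2k)\rceil$ gives $2^{-(m-1)(k-1)}\ge\sqrt\epsilon$, so it is admissible. The densities are within $1/10$ of 1, and (A.10) yields (5).

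(ii) Let $C_r=\max_{i\le r}\|\psi^{(i)}\|_\infty$. The perturbation in (A.6) and its first $r$ derivatives are bounded by $C_rh/(\min B_{j-1})^{r+1}$. It therefore suffices to have

$$\max B_j\le\min(1/40,\eta/C_r)\,(\min B_{j-1})^{r+1},\qquad j=1,\ldots,k.$$

Impose equality for $j<k$. The remaining inequality holds when $L\ge C'm$, for a constant $C'$ depending only on $k$, $r$, $\eta$, and $\omega$. Taking $m=\lfloor L/C'\rfloor$ in (A.10) proves the claim. ■

**Proof of Theorem 3(ii).** Take $\alpha=1/2$, $m=1$, and $B_j=\{2\epsilon\,40^{k-j}\}$ for $1\le j\le k$. Condition (A.2) holds for small $\epsilon$. In a fixed design, the requested nodes are independent of the marks. A leaf can be linked only if all its ancestors are active, so

$$\mathbb E_+N'\le N\prod_{j=1}^{k-1}\frac{2\epsilon\,40^{k-j}}4\le C_kN\epsilon^{k-1}.$$

The second inequality in (A.10) now gives the result. ■

**Proof of Corollary 1.** (i) For the upper bounds, run Algorithm 2, or its fixed version, with $j=k$. Draw $Y$ from $P$, and replace step 1 by $t=\alpha$. Assumption 5.1 takes the place of (2), and the proofs of Theorems 1 and 3(i) apply at depth $k+1$.

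For the lower bounds, use the construction at depth $k+1$ with the given $\alpha$ and $h_0=\epsilon(32A)^{-k-1}$. Let $P=Q(x_0,\cdot)$, which is IID sampling from a distribution on $n$ points. Smoothness of $x_0$ of order $k+1$ implies Assumption 5.1. By Lemma A.4(ii), $\rho_k(\alpha)=H_k(x_0,\alpha)$ converges in probability to $\alpha+2\epsilon s_0$. The proofs of Theorems 2 and 3(ii) therefore apply, with constants depending on $\alpha$ through $\omega$.

(ii) Use $\mathrm{Compare}_k(X,\alpha,l)$ with $l=\lceil\log_2(5A/\epsilon)\rceil$. Assumption 5.1 gives (A.1) and $2^{-l-(k-1)a}\ge h_0$, so Lemma A.1 applies. The error probability is at most $\epsilon$, and the expected number of requests is at most $480A2^lw_k(l)^2=O(\epsilon^{-1}L^{2k-2})$. ■
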